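# The Computational Price of Changing Contexts for Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $T$ linear bandits in dimension $d$ are played concurrently for $N$ rounds, and their parameters lie in an unknown $k$-dimensional subspace. For well-conditioned Gaussian contexts, Yang, Hu, Lee and Du (2021) proved the regret bound $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$ and asked whether it extends to adversarial contexts. We show that for efficient algorithms it does not, already with rank two and two actions, although an inefficient algorithm attains it. If Learning Parity with Noise is subexponentially hard, every polynomial-time algorithm has regret $\widetilde\Omega(T\sqrt{JN})$ when the contexts pass through $J$ stationary phases. This holds for $J$ up to $\exp((\log d)^{1-\epsilon})$ and for any polynomial number of tasks. We match the lower bound for every fixed rank, given polynomially many tasks. Rank one is the only exception: there we obtain $\widetilde O(T\sqrt N)$ regret in polynomial time for arbitrary oblivious contexts.

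## 1 Introduction

A shared representation promises that the expensive part of learning is paid for once. Many tasks together identify a few relevant features, after which each task has a small problem left. Yang et al. (2021) made this precise for linear bandits with parameters $\theta_t=Bw_t$, where $B\in\mathbb R^{d\times k}$ is unknown. With enough tasks, their algorithm has regret $\widetilde O(\sqrt{kN})$ per task, as if $B$ were known.

Their contexts come from a fixed, nearly isotropic Gaussian distribution. Single-task algorithms need no such assumption (Chu et al., 2011; Abbasi-Yadkori et al., 2011), and the first open problem of Yang et al. is to remove it or to show that this is impossible. A change of contexts alters neither $B$ nor any $w_t$, so one might expect it to be harmless. Yet the known guarantee for general contexts relies on solving a nonconvex problem exactly (Hu et al., 2021). This leads to our question:

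> **Can an efficient algorithm keep the benefit of a shared representation when the contexts change?**

We measure change by the number $J$ of phases within which the contexts are i.i.d. Fix $k$ and the number of actions, and let $N$ and $T$ be sufficiently large polynomials in $d$. The optimal regret, up to logarithmic factors, is as follows.

| | Unbounded time | Polynomial time |
|---|---|---|
| $k=1$ | $T\sqrt N$ | $T\sqrt N$ |
| $k\ge2$ | $T\sqrt N$ | $T\sqrt{JN}$ |

The lower bound in the last entry assumes the hardness of Learning Parity with Noise (LPN), and covers the range of $J$ in Theorem 2. The rate $T\sqrt{JN}$ is the cost of restarting a low-dimensional bandit in every task and every phase.

**Our Contributions.**

- Our main result is an $\widetilde\Omega(T\sqrt{JN})$ lower bound for all polynomial-time algorithms, with $k=2$, two actions and contexts fixed in advance. The algorithm need not use low-rank estimates, and additional tasks do not help. This answers the open problem of Yang et al. negatively for efficient algorithms.
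- We show that the obstruction is computational. Known tools give an inefficient algorithm that attains their bound for any constant number of actions.
- We prove that the dependence on $J$ is tight, by giving a polynomial-time algorithm with regret $\widetilde O(T\sqrt{JN})$ for every fixed $k$.
- We prove that the threshold $k=2$ is tight. For $k=1$, our algorithm has regret $\widetilde O(T\sqrt N)$ even if the contexts change in every round.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the separation between efficient and inefficient algorithms. Section 5 gives the matching algorithm, and Section 6 lists open problems. All proofs are in the appendices.

## 2 Related Work

In supervised learning, rates for a shared linear representation were proved by Du et al. (2021) and Tripuraneni et al. (2021). Recent work gives faster algorithms and sharper rates under regularity conditions (Ding et al., 2026; Cai et al., 2026).

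For bandits, efficient algorithms are known under distributional assumptions on the contexts (Cella et al., 2023; Lin et al., 2024), for balls and ellipsoids (Yang et al., 2022; Duong et al., 2024, 2026), or after an initial stage of random exploration (Lin and Moothedath, 2026). Hu et al. (2021) allow arbitrary action sets and obtain $\widetilde O(T\sqrt{dkN}+d\sqrt{kNT})$ regret using rank-constrained least squares. Hardness of finding a low-rank fit, as in Hardt et al. (2014), does not bound regret, because a bandit algorithm only has to choose actions.

Our lower bound starts from a known fact: a low-degree polynomial can agree with a parity on most inputs. Daniely (2016) used it to prove hardness of agnostically learning halfspaces, and Alman and Williams (2017) used it to study matrix rigidity. Correcting rare errors with a product of unknowns appears in Jain et al. (2021). Blum (1994) separated online from i.i.d. learning using examples that reveal secrets only after they have been used. Our new step is to absorb the polynomial's errors into one scalar per task and then retire that task. This produces an exactly realizable instance of rank two. We convert noisy bits to Gaussian rewards in the manner of rejection kernels (Brennan et al., 2018).

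Our algorithm linearizes the rank constraint with Plücker coordinates, as algebraic attacks on MinRank do (Bardet et al., 2020). Its log-determinant potential is related to that of the second-order perceptron (Cesa-Bianchi et al., 2005).

## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\iota=\log(2dNT)$. For $V\succ0$, write $\|x\|_V^2=x^\top Vx$ and $\operatorname{dist}_V(x,U)=\min_{u\in U}\|x-u\|_V$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\iota$. The symbol $\lesssim$ hides a constant. In Section 5 and Appendices C and D, constants may depend on $k$.

**Problem Setup.** In round $n\in[N]$, the player sees a list $\mathcal A_{n,t}\subset\mathbb R^d$ of $K$ actions for each task $t\in[T]$. It chooses $x_{n,t}\in\mathcal A_{n,t}$ for every task and then observes $r_{n,t}=\langle x_{n,t},\theta_t\rangle+\varepsilon_{n,t}$. Actions and parameters have norm at most one. The noise variables are independent, centered and $1$-sub-Gaussian. The regret is
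$$R^{N,T}=\sum_{n=1}^N\sum_{t=1}^T\max_{x\in\mathcal A_{n,t}}\langle x-x_{n,t},\theta_t\rangle .$$
The contexts are *oblivious*: they may depend on the parameters, but they are independent of the noise and of the player's random choices.

*Polynomial time* means time polynomial in $d,K,N,T$ for fixed $k$. Real numbers are handled to polynomially many digits, and we ignore rounding.

**Assumptions.** The first assumption holds throughout.

**Assumption 1 (Shared Representation).** There are $B\in\mathbb R^{d\times k}$ and $w_1,\dots,w_T\in\mathbb R^k$ with $\theta_t=Bw_t$.

**Assumption 2 ($J$ Phases).** The rounds are divided into $J$ intervals, known to the player. The action sets are independent, and the law of $\mathcal A_{n,t}$ depends only on $t$ and on the interval containing $n$.

The laws are arbitrary and unknown. Taking $J=N$ allows any fixed sequence of contexts.

For $s,\xi\in\{0,1\}^m$, let $\chi_s(\xi)=(-1)^{\sum_is_i\xi_i}$. An LPN example with noise rate $\tau$ is a pair $(\xi,\chi_s(\xi)e)$. Here $\xi$ is uniform and $e$ is an independent sign with $\Pr[e=-1]=\tau$.

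**Assumption 3 (Subexponential LPN).** There are constants $\tau\in(0,1/2)$ and $\alpha\in(1/2,1)$ with the following property. Let $s$ be uniform. Any randomized circuit of size $2^{m^\alpha}$, given independent LPN examples and a fresh uniform $\xi$, outputs $\chi_s(\xi)$ with probability at most $1/2+o(1)$.

The usual decision form of LPN implies this prediction form, because a prediction can be compared with a noisy label. The best known algorithms take time $2^{\Theta(m/\log m)}$ (Blum et al., 2003), which is consistent with every $\alpha<1$. Hardness beyond $2^{\sqrt m}$ is also assumed in cryptography (Yu and Zhang, 2016). Only Theorem 2 uses Assumption 3.

## 4 Main Results for Adversarial Contexts

We first record what is possible without a time limit. This benchmark combines exponential weights with the exploration rule of Foster and Rakhlin (2020).

**Theorem 1 (Upper Bound in Unbounded Time).** *Suppose $N\ge kd^2$. There is an algorithm that, for all oblivious contexts, satisfies*
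$$\mathbb E[R^{N,T}]=\widetilde O\Big(\sqrt K\,\big(T\sqrt{kN}+\sqrt{dkNT}\big)\Big).$$

For $k=K=2$ and $T\ge d$, the bound is $\widetilde O(T\sqrt N)$, whatever the number of phases. Efficient algorithms cannot achieve this.

**Theorem 2 (Lower Bound in Polynomial Time).** *Suppose Assumption 3 holds. Fix $0<c<2-1/\alpha$, a constant $C\ge1$, and a polynomial-time algorithm. Let $d$ be sufficiently large, and let*
$$1\le J\le\exp\big((\log d)^c\big),\qquad 1\le T\le d^C,\qquad d\le N\le d^C.$$
*Then there is an instance with $k=2$, $K=2$, $J$ phases and standard Gaussian noise on which*
$$\mathbb E[R^{N,T}]\ \ge\ \frac{T\sqrt{JN}}{8\log^2d}.$$
*In this instance, each task has a fixed action set during each phase.*

Any $\alpha>1/2$ gives a gap between Theorems 1 and 2 that exceeds every power of $\log d$. Hence no polynomial-time algorithm has regret $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$ for adversarial contexts. Since $T$ may be any polynomial, the theorem also excludes every bound of the form
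$$f(k)\,T\sqrt N\operatorname{polylog}(dNT)+d^{f(k)}\,T^{1-\delta}\sqrt N,\qquad \delta>0.$$

If Assumption 3 holds for all $\alpha<1$, the gap is $\exp((\log d)^{1-\epsilon})$ for every $\epsilon>0$. The proof also applies if the tasks are served one at a time within each round.

The construction uses a new parity in each phase. The first column of $B$ stores a polynomial that equals the parity except on rare inputs. The second column stores a polynomial that is nonzero only on those inputs. The free coefficient in $w_t=(1,y_t)$ can therefore correct one error of task $t$ without changing any earlier reward. After that phase, the task receives only zero contexts. Errors are rare, so most tasks remain active throughout.

Retirements do leak information about a parity, but only after its phase has ended. During the phase, the other tasks supply nothing more than LPN examples. The details are in Appendix B.

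## 5 A Matching Polynomial-Time Algorithm

Our algorithm never estimates $B$. It gives each task its own $k$-dimensional subspace, which nearly contains $\theta_t$ in the norm that matters to that task. It has three components. We omit the task index where possible and set $\lambda=1/T$.

**Component 1: Exploration Within Each Task.** Each round of each task is independently assigned to stream $i\in\{0,1,2\}$ with probability $\gamma=1/(4d^2)$ for each $i$. The remaining rounds are *ordinary*. Summing over the rounds of stream $i$ before round $n$, define
$$V^i_n=\lambda I+\sum xx^\top,\qquad z^i_n=(V^i_n)^{-1}\sum r\,x.$$
Stream 0 eliminates actions. Let $\beta=1+\sqrt{d\log(1+NT)+2\log N}$. The set $F_n(\mathcal A)$ of *survivors* consists of those $x\in\mathcal A$ with
$$\langle x'-x,z^0_{n'}\rangle\le\beta\|x'-x\|_{(V^0_{n'})^{-1}}\qquad\text{for all }x'\in\mathcal A\text{ and }n'\le n.$$
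The *width* $\omega_n(\mathcal A)\ge0$ is defined by
$$\omega_n(\mathcal A)^2=\sum_{i=0}^2\min\Big\{1,\max_{x\in F_n(\mathcal A)}\|x\|^2_{(V^i_n)^{-1}}\Big\}.$$
If there is no survivor, the width is zero, and we play any action and discard its reward. The rewards of streams 1 and 2 never influence which actions the streams play.

**Component 2: Finding the Subspaces.** Let $D=\binom dk$ be the dimension of the exterior power $\wedge^k\mathbb R^d$. A matrix $V\succ0$ induces the norm $\|p\|_V^2=p^\top V^{\wedge j}p$ on $\wedge^j\mathbb R^d$, where $V^{\wedge j}$ is the matrix of its $j\times j$ minors. Define the symmetric $D\times D$ matrix $G_V(z)$ by
$$p^\top G_V(z)\,p=\|z\wedge p\|_V^2 .$$
If $p_*$ is the wedge product of a basis of the shared subspace, then $\theta_t\wedge p_*=0$ for every task. Algorithm 1 accumulates noisy versions of these constraints in a matrix $M$. A task that is poorly fitted increases $\log\det M$ in expectation, while $p_*^\top Mp_*$ stays bounded in expectation.

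> **Algorithm 1: FindSubspaces**
>
> **Input:** $(V_t,z_t,z'_t)$ for $t\in[T]$.
>
> Set $\sigma^2=9d$, $\;\epsilon=\sigma^2\sqrt{D/T}$, $\;\eta=\epsilon/(5\sigma^4)$ and $M_1=I_D$. For $t=1,\dots,T$:
>
> 1. Let $Z_t=\operatorname{tr}(M_t^{-1}V_t^{\wedge k})$ and $q_t(z)=\operatorname{tr}(M_t^{-1}G_{V_t}(z))/Z_t$.
> 2. Diagonalize the quadratic form $q_t$ in a $V_t$-orthonormal basis. Output the span $U_t$ of the $k$ basis vectors with the smallest eigenvalues.
> 3. Let $z^\pm=(z_t\pm z'_t)/2$. Set $\tilde z=z^-$ if $\eta\|z^-\|_{V_t}^2\le1/4$, and $\tilde z=0$ otherwise.
> 4. Set $M_{t+1}=M_t+\dfrac{\eta}{Z_t}\big(G_{V_t}(z^+)-G_{V_t}(\tilde z)-\epsilon V_t^{\wedge k}\big)$.

**Component 3: Playing in the Subspace.** For $k\ge2$, cut each phase into epochs of lengths $1,1,2,4,\dots$, truncating the last. Let $s(n)$ be the first round of the epoch containing $n$. For $k=1$, all rounds form one epoch and $s(n)=n$. Round $n$ uses the subspace computed at time $s(n)$. Put
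$$\bar\omega_n=\omega_{s(n)}(\mathcal A_n),\qquad V_n=\big((V^1_n)^{-1}+(V^2_n)^{-1}\big)^{-1},\qquad \kappa=4+\sqrt{k\log(1+NT)+4\log N}.$$
An ordinary round is *usable* if $\bar\omega_n<1$.

> **Algorithm 2: Multi-task Bandit with Changing Contexts**
>
> For $n=1,\dots,N$: if $s(n)=n$, run Algorithm 1 on the triples $(V_n,z^1_n,z^2_n)$ of all tasks. Then, for each task:
>
> 1. In a round of stream $i$, play the $x\in F_n(\mathcal A_n)$ that maximizes $\|x\|_{(V^i_n)^{-1}}$.
> 2. In an ordinary round that is not usable, play any action.
> 3. In a usable round, let $O\in\mathbb R^{d\times k}$ be an orthonormal basis of the task's current subspace. Summing over the earlier usable rounds of the epoch, compute
> $$A=\lambda I+\sum O^\top xx^\top O,\qquad \hat v=A^{-1}\sum r\,O^\top x,\qquad\mathcal C=\{v:\|v-\hat v\|_A\le\kappa\}.$$
> If $k=1$ and $0\in\mathcal C$, play the $x\in F_{s(n)}(\mathcal A_n)$ that maximizes $|O^\top x|$. Otherwise play the one that maximizes $\max_{v\in\mathcal C}\langle x,Ov\rangle$.

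**Theorem 3 (Regret of Algorithm 2).** *Fix $k$, and suppose $d>k$ and $T\ge d^{k+24}$. Algorithm 2 runs in polynomial time, and the following hold for any number of actions.*

*(a) If $k=1$ and $N\ge d^6$, then $\mathbb E[R^{N,T}]=\widetilde O(T\sqrt N)$ for all oblivious contexts.*

*(b) If $k\ge2$, $N\ge Jd^6$ and Assumption 2 holds, then $\mathbb E[R^{N,T}]=\widetilde O(T\sqrt{JN})$.*

Part (b) matches Theorem 2. Part (a) matches the standard $\Omega(T\sqrt N)$ cost of $T$ independent two-armed bandits, which is unavoidable even when $B$ is known.

The two parts differ for a geometric reason. A line that contains a nonzero $\theta_t$ is determined by it, so evidence about the sign of $\theta_t$ remains valid when the line is recomputed. A plane that contains $\theta_t$ has a spare direction, and that direction can change in every phase. Theorem 2 shows that no efficient method avoids the resulting cost.

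## 6 Conclusion

Under LPN, changing contexts separate what is statistically possible with a shared representation from what is computationally possible. The separation begins at rank two, persists for any polynomial number of tasks, and costs a factor of $\sqrt J$ in the range of Theorem 2. Three questions remain.

**More Phases.** Our lower bound covers $J$ up to $d^{o(1)}$. With polynomially many actions, playing the tasks independently caps the loss at about $\sqrt d$. We do not know whether the lower bound extends to $J=d^{1-o(1)}$.

**Fewer Tasks.** We have not optimized the polynomial thresholds in Theorem 3. For $k=1$, it is open whether $T\approx d$ tasks suffice for an efficient algorithm under adversarial contexts.

**Adaptive Contexts.** Theorem 2 automatically covers adversaries that react to past rewards. Theorem 3(a) uses obliviousness, so rank one remains open against such adversaries.

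## A Proof of Theorem 1

**Lemma 1 (Foster and Rakhlin, 2020, Lemma 3).** *Let $f,\hat f\in\mathbb R^K$, $g>0$ and $b\in\arg\max_a\hat f_a$. Put $p_a=1/(K+g(\hat f_b-\hat f_a))$ for $a\ne b$, and give $b$ the remaining probability. Then*
$$\sum_ap_a\big(\max_{a'}f_{a'}-f_a\big)\le\frac{2K}g+\frac g4\sum_ap_a(\hat f_a-f_a)^2 .$$

The original statement has values in $[0,1]$. This form follows by shifting and scaling.

*Proof of Theorem 1.* First suppose $T\le d$. Take a finite set $\mathcal F$ of admissible parameter matrices that approximates every admissible matrix to within $1/(NT)$ in each column. Covering $B$ and the $w_t$ separately gives $H:=1+\log|\mathcal F|\lesssim kd\iota$.

Let $\pi_n$ be the distribution on $\mathcal F$ with
$$\pi_n(\Theta')\propto\exp\Big(-\tfrac14\sum_{n'<n}\sum_t\big(r_{n',t}-\langle x_{n',t},\theta'_t\rangle\big)^2\Big).$$
Predict the reward of each action by its median under $\pi_n$. Sample the actions using Lemma 1, independently across tasks.

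Let $\delta_n(\Theta')=(\langle x_{n,t},\theta'_t-\theta_t\rangle)_{t\in[T]}$. Telescoping the normalizing constants and comparing with the approximation to the true matrix gives
$$\mathbb E\sum_n-\log\mathbb E_{\pi_n}\exp\big(-\tfrac14\|\delta_n\|^2+\tfrac12\langle\varepsilon_n,\delta_n\rangle\big)\le H.$$
By Jensen's inequality over $\varepsilon_n$, the expectation of each summand is at least that of $-\log\mathbb E_{\pi_n}e^{-\|\delta_n\|^2/8}$. Hence $e_n=\mathbb E_{\pi_n}\min\{1,\|\delta_n\|^2\}$ satisfies $\sum_n\mathbb Ee_n\lesssim H$.

Let $\bar\delta_n$ be the vector of errors of the medians at the chosen actions, and let $Y_n=\|\bar\delta_n\|^2$. If $e_n\le1/4$, the set $S=\{\Theta':\|\delta_n\|\le1\}$ has mass at least $3/4$. For each $t$, the set where $|\delta_{n,t}|\ge|\bar\delta_{n,t}|$ has mass at least $1/2$. Thus $\bar\delta_{n,t}^2\le4\mathbb E_{\pi_n}[1_S\delta_{n,t}^2]$. Summing over $t$ shows that $\min\{1,Y_n\}\le4e_n$. This also holds when $e_n>1/4$.

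Write $\mathbb E_n$ for expectation given the past and the current contexts. Under this conditioning, $Y_n$ is a sum of independent variables in $[0,4]$. Therefore $\mathbb E_ne^{-Y_n/4}\le e^{-\mathbb E_nY_n/8}$, which gives
$$\min\{1,\mathbb E_nY_n\}\lesssim\mathbb E_n\min\{1,Y_n\}\le4\mathbb E_ne_n.$$
The regret of a round is at most $2T$. Together with Lemma 1, this bounds its conditional expectation by $2KT/g+(g+2T)\min\{1,\mathbb E_nY_n\}$. Summing and optimizing $g$ gives regret $\lesssim\sqrt{KNTH}+TH$.

For general $T$, run this algorithm separately on $\lceil T/d\rceil$ groups of at most $d$ tasks. The total regret is $\widetilde O(\sqrt{KkN}\,(T+\sqrt{dT})+kdT)$. Finally, $kdT\le T\sqrt{kN}$ because $N\ge kd^2$. ∎

## B Proof of Theorem 2

For integers $2\le\ell\le m$, put $R=(2m)^\ell$. Let $\phi(\xi)$ list the multilinear monomials of degree at most $\ell$ in $\xi\in\{0,1\}^m$. It has at most $R$ coordinates, so $\|\phi(\xi)\|\le\sqrt R$.

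**Lemma 2.** *For every $s\in\{0,1\}^m$ there are vectors $u_s,v_s$ of norm at most $R^{3/2}$, and a set $E_s\subseteq\{0,1\}^m$ of uniform measure at most $2e^{-\ell^2/(2m)}$, such that:*

*(a) if $\xi\notin E_s$, then $\langle\phi(\xi),u_s+yv_s\rangle=\chi_s(\xi)$ for every $y\in\mathbb R$;*

*(b) if $\xi\in E_s$, then the same equality holds for some $y$ with $|y|\le R$.*

*Proof.* Write $\nu(\xi)=\sum_is_i\xi_i$ and $|s|=\sum_is_i$. Define
$$I=\{j\in\{0,\dots,m\}:|j-|s|/2|<\ell/2\},\qquad E_s=\{\xi:\nu(\xi)\notin I\}.$$
Then $1\le|I|\le\ell$, and Hoeffding's inequality gives the bound on the measure of $E_s$.

Let $P$ be the Lagrange interpolant of $j\mapsto(-1)^j$ on $I$, and let $Q(\nu)=\prod_{j\in I}(\nu-j)$. Both have degree at most $\ell$ and are bounded in absolute value by $m^\ell$ on $\{0,\dots,m\}$.

Let $u_s$ and $v_s$ be the multilinear coefficient vectors of $P(\nu(\xi))$ and $Q(\nu(\xi))$. By Möbius inversion, each coefficient is a signed sum of at most $2^\ell$ values of the function. Its absolute value is therefore at most $R$, which proves the norm bounds.

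If $\nu=\nu(\xi)\in I$, then $P(\nu)=\chi_s(\xi)$ and $Q(\nu)=0$, proving (a). Otherwise $Q(\nu)$ is a nonzero integer. Then $y=(\chi_s(\xi)-P(\nu))/Q(\nu)$ satisfies $|y|\le1+m^\ell\le R$, proving (b). ∎

**Lemma 3.** *Fix $\tau\in(0,1/2)$ and suppose $\Delta\sqrt L=1/m$. There is an efficient randomized map from $\{\pm1\}$ to $\mathbb R^L$ with the following property. For each $\chi\in\{\pm1\}$, if the input is $\chi$ flipped with probability $\tau$, then the output is within total variation distance $e^{-\Omega(m^2)}$ of $\mathcal N(\Delta\chi\mathbf 1,I_L)$.*

*Proof.* Let $p_\chi$ be the target density and $\bar p=(p_++p_-)/2$. Then $p_\chi=\bar p\,(1+\chi h)$, where $h(Y)=\tanh(\Delta\sum_iY_i)$. Put $\mu=1-2\tau$ and $\tilde h=h\cdot1\{|h|\le\mu\}$.

On input $b$, draw $Y\sim\bar p$. Output $Y$ with probability $(1+b\tilde h(Y)/\mu)/2$, and output $-Y$ otherwise. Since $\bar p$ is even and $\tilde h$ is odd, the output has density $\bar p\,(1+b\tilde h/\mu)$. We have $\mathbb Eb=\mu\chi$, so averaging over $b$ gives $\bar p\,(1+\chi\tilde h)$.

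The distance to $p_\chi$ is at most $\Pr_{\bar p}[|\Delta\sum_iY_i|>\mu]$. Under either component of $\bar p$, the variable $\Delta\sum_iY_i$ is Gaussian with mean $\pm m^{-2}$ and variance $m^{-2}$. The probability is therefore $e^{-\Omega(m^2)}$. ∎

**Parameters.** Choose a constant $a$ with $1/\alpha<a<2-c$, and set
$$m=\lceil(\log d)^a\rceil,\qquad \ell=\Big\lfloor\frac{\log d}{8\log(2m)}\Big\rfloor,\qquad L=\lceil N/J\rceil,\qquad\Delta=\frac1{m\sqrt L}.$$
We have $\ell^2/m=(\log d)^{2-a-o(1)}$ and $\log R=(1/8-o(1))\log d$. For large $d$, it follows that
$$2\le\ell\le m\le\log^2d,\qquad J\le R\le d^{1/8},\qquad L\ge R^7,\qquad 2Je^{-\ell^2/(2m)}\le\tfrac1{10}.\tag{1}$$

**The random instance.** Divide $[N]$ into $J$ phases of length at most $L$. Draw independent uniform vectors $s_j$ and $\xi_{j,t}$ in $\{0,1\}^m$, for $j\in[J]$ and $t\in[T]$.

Task $t$ *fails* in phase $j$ if $\xi_{j,t}\in E_{s_j}$. It is *active* in phase $j$ if it has not failed in an earlier phase. If it never fails, put $y_t=0$. Otherwise let $y_t$ be the number supplied by Lemma 2(b) for its first failure.

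Give each phase its own block of coordinates, which is possible because $JR\le d$. Define
$$u=(u_{s_1},\dots,u_{s_J}),\qquad v=(v_{s_1},\dots,v_{s_J}),\qquad\theta_t=\frac{u+y_tv}{2R^3}.$$
If task $t$ is active in phase $j$, let $x^{j,t}$ equal $2R^3\Delta\,\phi(\xi_{j,t})$ in block $j$ and zero elsewhere. Otherwise let $x^{j,t}=0$. Throughout phase $j$, the two actions of task $t$ are $+x^{j,t}$ and $-x^{j,t}$.

**Lemma 4.** *Every realization is an admissible instance with $k=2$ and $J$ phases. If task $t$ is active in phase $j$, then*
$$\langle x^{j,t},\theta_t\rangle=\Delta\,\chi_{s_j}(\xi_{j,t}).\tag{2}$$
*Each task is active in all phases with probability at least $9/10$.*

*Proof.* All the $\theta_t$ lie in the span of $u$ and $v$. By Lemma 2 and (1),
$$\|\theta_t\|\le\frac{\sqrt J\,(1+R)R^{3/2}}{2R^3}\le1,\qquad\|x^{j,t}\|\le2R^{7/2}\Delta\le\frac2m\le1 .$$
If an active task does not fail in phase $j$, then (2) follows from Lemma 2(a). If it does fail, this is its first failure, and (2) follows from the choice of $y_t$. The last claim is a union bound using (1). ∎

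*Proof of Theorem 2.* Suppose the theorem fails for infinitely many $d$. For each of them, fix $J,T,N$ for which the algorithm's expected regret on every instance above is less than
$$\frac{T\sqrt{JN}}{8\log^2d}\le\frac{\Delta NT}5 .$$
This inequality uses $L\le2N/J$ and $m\le\log^2d$.

Run the algorithm on the random instance. Draw $(n,t)$ uniformly from $[N]\times[T]$, and let $j$ be the phase containing $n$. By (2), a wrong sign on an active task costs $2\Delta$. Hence the probability that task $t$ is active and the chosen sign is wrong is at most $1/10$. With Lemma 4, this gives
$$\Pr\big[\text{the sign chosen at }(n,t)\text{ equals }\chi_{s_j}(\xi_{j,t})\big]\ge\tfrac45.\tag{3}$$

We now build an LPN predictor. It receives examples for an unknown uniform $s$ and a fresh input $\xi$.

1. Draw $(n,t)$ and determine $j$ as above.
2. Draw the secrets and inputs for all phases before $j$. These determine which tasks are active in each phase up to and including $j$. Simulate the earlier phases exactly, generating rewards from (2).
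3. In phase $j$, set $\xi_{j,t}=\xi$. For every $t'\ne t$, take a new LPN example $(\xi_{j,t'},b_{t'})$ and apply Lemma 3 to $b_{t'}$, obtaining $Y^{t'}\in\mathbb R^L$. Draw $Y^t\sim\mathcal N(0,I_L)$.
4. If an active task $t'$ chooses the sign $\varsigma$ in the $i$-th round of phase $j$, return the reward $\varsigma Y^{t'}_i$. Give inactive tasks pure noise.
5. Stop at round $n$ and output the sign chosen for task $t$.

The simulation needs neither $s_j$ nor the numbers $y_{t'}$. Equation (2) does not involve $y_{t'}$, and failures in phase $j$ affect only later contexts.

Identify $s_j$ with $s$. If every $Y^{t'}$ had law $\mathcal N(\Delta\chi_s(\xi_{j,t'})\mathbf 1,I_L)$, independently given the secrets and inputs, the simulation would be exact. The tasks $t'\ne t$ contribute total variation error at most $Te^{-\Omega(m^2)}=o(1)$ by Lemma 3. Using mean zero for task $t$ contributes at most $\Delta\sqrt L=1/m$.

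By (3), the predictor outputs $\chi_s(\xi)$ with probability at least $4/5-o(1)$. Its size is $d^{O(1)}=2^{o(m^\alpha)}$, because $a\alpha>1$. This happens for infinitely many $m$, contradicting Assumption 3. ∎

## C Guarantee for Algorithm 1

**Lemma 5.** *Let $V\succ0$, $M\succ0$ and $q(z)=\operatorname{tr}(M^{-1}G_V(z))/\operatorname{tr}(M^{-1}V^{\wedge k})$. Define $U$ from $q$ as in Algorithm 1. Then $0\preceq G_V(z)\preceq\|z\|_V^2V^{\wedge k}$ and*
$$\frac{\operatorname{dist}_V(z,U)^2}{k+1}\le q(z)\le\|z\|_V^2 .$$

*Proof.* Let $e_1,\dots,e_d$ be any $V$-orthonormal basis. Its wedge products $e_S$ are orthonormal in the induced norms. For $p=\sum_{|S|=k}p_Se_S$, we have $\|e_i\wedge p\|_V^2=\sum_{S\not\ni i}p_S^2$. This is at most $\|p\|_V^2$, which proves both upper bounds. Its sum over $i$ is $(d-k)\|p\|_V^2$.

Thus the eigenvalues of $q$ lie in $[0,1]$ and sum to $d-k$. The smallest $k+1$ of them sum to at least one, so the $(k+1)$-st smallest is at least $1/(k+1)$. This proves the lower bound. ∎

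**Lemma 6.** *Suppose $T\ge D$, and the matrices $V_t$ are deterministic with $(2T)^{-1}I\preceq V_t\preceq(N+1)I$. Suppose the $2T$ input vectors are independent, and each $z\in\{z_t,z'_t\}$ satisfies*
$$\|\mathbb Ez-\theta_t\|_{V_t}^2\le1/T,\qquad\mathbb E\|z-\theta_t\|_{V_t}^4\le\sigma^4 .$$
*Then Algorithm 1 is well defined, and*
$$\frac1T\sum_t\mathbb E\min\{1,\operatorname{dist}_{V_t}(\theta_t,U_t)^2\}\lesssim d\iota\sqrt{D/T}.$$

*Proof.* The parameters satisfy
$$\eta\sigma^2\le\tfrac15,\qquad\eta\epsilon\le\tfrac15,\qquad\eta\sigma^4=\tfrac\epsilon5,\qquad\tfrac1T\le\tfrac\epsilon5 .$$
Write $\mathbb E_t$ for expectation given the inputs of tasks before $t$. We drop the index from $V_t$ and $q_t$. By Minkowski's inequality, both $\|z^+-\theta_t\|_V$ and $\|z^-\|_V$ have fourth moment at most $\sigma^4$.

*Step 1: a poor fit increases the determinant.* Suppose $M_t\succ0$. The update has the form $M_t^{-1/2}M_{t+1}M_t^{-1/2}=I+X-Y$, where $X,Y\succeq0$ and
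$$\operatorname{tr}X=\eta q(z^+),\qquad y:=\operatorname{tr}Y=\eta\big(q(\tilde z)+\epsilon\big)\le\tfrac12 .$$
Hence $M_{t+1}\succ0$. Moreover,
$$\det(I+X-Y)\ge\det(I-Y)\big(1+\operatorname{tr}((I-Y)^{-1}X)\big)\ge(1-y)(1+\operatorname{tr}X).$$
We have $\log(1-y)\ge-y-y^2$ and $\mathbb E_ty^2\le2\eta^2(\sigma^4+\epsilon^2)\le\eta\epsilon$. Therefore $\Gamma_t=\mathbb E_t\log(\det M_{t+1}/\det M_t)$ satisfies
$$\Gamma_t\ge\mathbb E_t\log\big(1+\eta q(z^+)\big)-\eta\,\mathbb E_tq(z^-)-2\eta\epsilon.\tag{4}$$

Let $h_t=q(\theta_t)$. By Lemma 5, $\sqrt q$ is a seminorm bounded by $\|\cdot\|_V$.

Suppose first that $h_t\le16\sigma^2$. Then $\mathbb E_tq(z^+)^2\le(5\sigma)^4$. Writing $q(\cdot,\cdot)$ for the associated bilinear form, independence gives
$$\mathbb E_t[q(z^+)-q(z^-)]=q(\mathbb Ez_t,\mathbb Ez'_t)\ge h_t-2\sqrt{h_t/T}-\frac1T\ge\frac{h_t}2-\frac3T.$$
Using $\log(1+x)\ge x-x^2/2$ in (4), we obtain $\Gamma_t\ge\eta h_t/2-O(\eta\epsilon)$.

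Suppose instead that $h_t>16\sigma^2$. With probability at least $15/16$, we have $\|z^+-\theta_t\|_V\le2\sigma$, and then $q(z^+)\ge4\sigma^2$. Since $\eta\sigma^2\le1/5$, the first term of (4) is at least $\frac{15}{16}\log(1+4\eta\sigma^2)\ge2\eta\sigma^2$. Also $\mathbb E_tq(z^-)\le\sigma^2$. Thus $\Gamma_t\ge\eta\sigma^2-2\eta\epsilon$.

In both cases,
$$\Gamma_t\ge\tfrac\eta2\min\{1,h_t\}-O(\eta\epsilon).\tag{5}$$

*Step 2: the true subspace stays bounded.* Let $p_*$ be the wedge product of an orthonormal basis of a $k$-dimensional subspace containing all the $\theta_t$. Then $\|p_*\|=1$ and $\theta_t\wedge p_*=0$. By independence and Lemma 5,
$$\mathbb E_t\,p_*^\top\big(G_V(z^+)-G_V(z^-)\big)p_*=\big\langle(\mathbb Ez_t-\theta_t)\wedge p_*,\,(\mathbb Ez'_t-\theta_t)\wedge p_*\big\rangle_V\le\frac{\|p_*\|_V^2}T.$$
Replacing $z^-$ by $\tilde z$ increases the left side by at most
$$\|p_*\|_V^2\;\mathbb E\big[\|z^-\|_V^2\,1\{\eta\|z^-\|_V^2>1/4\}\big]\le4\eta\sigma^4\|p_*\|_V^2 .$$
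Since $1/T+4\eta\sigma^4\le\epsilon$, the sequence $p_*^\top M_tp_*$ is a positive supermartingale. Hence $\mathbb E\,p_*^\top M_tp_*\le1$.

*Step 3: the determinant cannot grow much.* We have
$$Z_t\ge(2T)^{-k}\operatorname{tr}M_t^{-1}\ge\frac{(2T)^{-k}}{p_*^\top M_tp_*}.$$
Lemma 5 gives $\operatorname{tr}G_V(z^+)\le D(N+1)^k\|z^+\|_V^2$, and $\eta\,\mathbb E_t\|z^+\|_V^2\le2\eta(N+1+\sigma^2)\le N+1$. With Step 2, this yields
$$\mathbb E\operatorname{tr}M_{T+1}\le D\big(1+T(2T)^k(N+1)^{k+1}\big).$$
By concavity, $\mathbb E\log\det M_{T+1}\le D\log(\mathbb E\operatorname{tr}M_{T+1}/D)\lesssim D\iota$. Summing (5) therefore gives
$$\sum_t\mathbb E\min\{1,h_t\}\lesssim\frac{D\iota}\eta+\epsilon T\lesssim\sigma^2\iota\sqrt{DT}.$$
Lemma 5 converts $h_t$ to squared distance. ∎

## D Proof of Theorem 3

**Lemma 7 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).** *Let $x_1,\dots,x_N\in\mathbb R^j$ be predictable vectors of norm at most one, and let $\varepsilon_n$ be conditionally $1$-sub-Gaussian. Put $A_n=\lambda I+\sum_{n'<n}x_{n'}x_{n'}^\top$.*

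*(a) With probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{n'<n}\varepsilon_{n'}x_{n'}\Big\|^2_{A_n^{-1}}\le j\log(1+N/\lambda)+2\log(1/\delta).$$

*(b) Always, $\sum_n\min\{1,\|x_n\|^2_{A_n^{-1}}\}\le2j\log(1+N/\lambda)$.*

For a task and an epoch $e$, let $\Omega_e=\sum_{n\in e}\bar\omega_n^2$.

**Lemma 8.** *The following hold for each task.*

*(a) With probability at least $1-1/N$, for every $n$ and $\mathcal A$, the optimal actions belong to $F_n(\mathcal A)$ and every survivor has regret at most $4\beta\omega_n(\mathcal A)$.*

*(b) We have $\mathbb E\sum_n\omega_n(\mathcal A_n)^2\lesssim d^3\iota$, and $\mathbb E\,\Omega_e\lesssim d^3\iota$ for every epoch $e$.*

*Proof.* (a) By Lemma 7(a), with the stated probability, $\|z^0_n-\theta\|_{V^0_n}\le\beta$ for all $n$. An optimal action $x_*$ then passes every test. A survivor $x$ satisfies $\langle x_*-x,\theta\rangle\le2\beta\|x_*-x\|_{(V^0_n)^{-1}}$. Its regret is also at most $2$, which proves the claim.

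(b) In a round of stream $i$, the action played attains the maximum in the $i$-th term of $\omega_n(\mathcal A_n)^2$. By Lemma 7(b), that term sums to $O(d\iota)$ over the rounds of stream $i$. The stream is chosen independently of the current width, with probability $\gamma$. Thus $\mathbb E\sum_n\omega_n(\mathcal A_n)^2\lesssim d\iota/\gamma\lesssim d^3\iota$.

This bounds $\mathbb E\,\Omega_e$ when $k=1$, and when $e$ is the first epoch of a phase. For any other epoch, match its rounds $n$ injectively to rounds $n'<s(n)$ of the same phase. Survivor sets shrink and the matrices $V^i_n$ grow, so $\omega_{s(n)}\le\omega_{n'}$ pointwise. The sets $\mathcal A_n$ and $\mathcal A_{n'}$ have the same law, and each is independent of the function $\omega_{n'}$. Hence $\mathbb E\bar\omega_n^2\le\mathbb E\,\omega_{n'}(\mathcal A_{n'})^2$. Summing proves the claim. ∎

Let $U$ be the subspace used by a task in round $n$, and put $\rho_n=\operatorname{dist}_{V_{s(n)}}(\theta,U)$. Call round $n\in e$ *good* for that task if $\Omega_e\le d^7$ and $\rho_n^2\le d^{-7}$. Otherwise call it *bad*.

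**Lemma 9.** *For every $n$, the expected number of tasks for which round $n$ is bad is $O(T\iota d^{-4})$.*

*Proof.* Condition on all contexts, all stream assignments and the noise of stream 0. This fixes the actions of streams 1 and 2 and leaves their noise independent. At any given time, for $i\in\{1,2\}$,
$$z^i-\theta=-\lambda(V^i)^{-1}\theta+(V^i)^{-1}\sum\varepsilon x.$$
The first term has squared $V^i$-norm at most $\lambda=1/T$. The second is centered. Each coordinate of $(V^i)^{-1/2}\sum\varepsilon x$ is $1$-sub-Gaussian and so has fourth moment at most $16$. It follows that
$$\mathbb E\|z^i-\theta\|_{V^i}^4\le(1+2\sqrt d)^4\le\sigma^4 .$$
Since $(2T)^{-1}I\preceq V\preceq V^i\preceq(N+1)I$, Lemma 6 applies. With $T\ge d^{k+24}$, it bounds the average over tasks of $\mathbb E\min\{1,\rho_n^2\}$ by $O(\iota d^{-11})$. Markov's inequality and Lemma 8(b) complete the proof. ∎

**Lemma 10.** *For each task, with probability at least $1-2/N$, the regret over the good usable rounds of every epoch $e$ is $O(\iota\sqrt{|e|})$.*

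*Proof.* Condition on all contexts, all stream assignments and the noise of all three streams. This fixes every subspace and leaves the noise of the ordinary rounds independent. Apply Lemma 7(a), with $\delta=N^{-2}$, to each of the at most $N$ subspaces of the task. With probability at least $1-1/N$, every usable round satisfies
$$\Big\|\sum\varepsilon\,O^\top x\Big\|_{A^{-1}}\le\kappa-4 .$$
Assume this event and the event of Lemma 8(a).

Fix a good usable round $n\in e$. Let $\theta'=Ov$ be the $V_{s(n)}$-projection of $\theta$ onto the current subspace. For any usable round $n'\le n$ of $e$, we have $V_{s(n)}\succeq V_{s(n')}$. Since $\bar\omega_{n'}<1$, every $x\in F_{s(n')}(\mathcal A_{n'})$ satisfies
$$|\langle x,\theta-\theta'\rangle|\le\rho_n\|x\|_{V_{s(n)}^{-1}}\le d^{-7/2}\,\bar\omega_{n'}.\tag{6}$$
As $\Omega_e\le d^7$, the squares of these errors sum to at most one over the data used in round $n$. They therefore contribute at most one to $\|\hat v-v\|_A$. Regularization contributes at most $\sqrt\lambda\,\|\theta'\|\le\sqrt\lambda\,(1+\rho_n\sqrt{2/\lambda})\le3$. Hence $v\in\mathcal C$.

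By (6), the regret of round $n$ is at most $\langle x_*-x_n,\theta'\rangle+2d^{-7/2}\bar\omega_n$. Cauchy–Schwarz gives
$$\sum_{n\in e\text{ good}}d^{-7/2}\,\bar\omega_n\le\sqrt{|e|}.\tag{7}$$

Suppose $k\ge2$. Optimism gives $\langle x_*-x_n,\theta'\rangle\le2\kappa\|O^\top x_n\|_{A^{-1}}$. The subspace is fixed during the epoch, and the regret of a round is at most $2$. Lemma 7(b) and (7) bound the total by $O(\kappa\sqrt{|e|\iota})=O(\iota\sqrt{|e|})$.

Suppose $k=1$. If $0\notin\mathcal C$, every point of $\mathcal C$ has the sign of $v$. The action played then maximizes $\langle x,\theta'\rangle$ over the survivors, and (7) covers the regret.

If $0\in\mathcal C$, the action played maximizes $|\langle x,\theta'\rangle|$, so
$$\langle x_*-x_n,\theta'\rangle\le2|\langle x_n,\theta\rangle|+2d^{-7/2}\bar\omega_n.$$
In this case both $0$ and $v$ lie in $\mathcal C$, so $\|v\|_A\le2\kappa$. By (6),
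$$\sum_{n'<n\text{ usable}}\langle x_{n'},\theta\rangle^2\le(2\kappa+1)^2 .$$
This bound involves only the true parameter, so it is unaffected by changes of subspace. Apply it at the last good usable round with $0\in\mathcal C$. The sum of $\langle x_n,\theta\rangle^2$ over all such rounds is at most $(2\kappa+1)^2+1$. By Cauchy–Schwarz and (7), their regret is $O(\kappa\sqrt{|e|})$. ∎

*Proof of Theorem 3.* The algorithm performs polynomially many operations on matrices of size at most $d^k$, which gives the running time. The failure events of Lemmas 8(a) and 10 contribute $O(T)$ to the expected regret. Outside these events, we distinguish four kinds of rounds.

*Stream rounds.* By Lemma 8 and Cauchy–Schwarz, their expected regret is $O(T\gamma\beta\sqrt{Nd^3\iota})=O(T\iota\sqrt N)$.

*Ordinary rounds that are not usable.* A task has at most $\Omega_e$ of these in epoch $e$. Their expected regret over all tasks is $O(Td^3\iota)$ per epoch.

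*Good usable rounds.* By Lemma 10, they contribute $O(T\iota\sqrt{|e|})$ in epoch $e$.

*Bad usable rounds.* Each costs at most $4\beta\bar\omega_n$. By Cauchy–Schwarz and Lemmas 8 and 9, their expected regret in epoch $e$ is
$$\lesssim\beta\sqrt{Td^3\iota}\,\sqrt{|e|\,T\iota d^{-4}}\lesssim T\iota^{3/2}\sqrt{|e|}.$$

Adding these bounds,
$$\mathbb E[R^{N,T}]\lesssim T\sum_e\big(\iota^{3/2}\sqrt{|e|}+d^3\iota\big).$$
For $k=1$ there is one epoch and $d^3\le\sqrt N$, which proves (a). For $k\ge2$ there are $O(J\iota)$ epochs, $\sum_e\sqrt{|e|}\lesssim\sqrt{JN}$, and $Jd^3\le\sqrt{JN}$, which proves (b). ∎
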